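\documentclass[11pt, reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,mathtools,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\ep}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\Relu}{ReLU}
\DeclareMathOperator{\cost}{cost}

\title[Convex functions and ReLU nets of minimal width]{Optimal Approximation of Convex Functions by Deep ReLU Nets of Minimal Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
How well can a $\Relu$ net of bounded width and depth $k$ approximate a convex Lipschitz function on $[0,1]^d$ in the uniform norm? Hanin obtained the error $O(k^{-2/d})$ at width $d+1$, the least width at which approximation is possible. We prove that for every $d\ge2$ the worst-case error at this width has exact order $k^{-4/d}$, and that no larger fixed width improves the order. For $d=1$ the rate $k^{-4}$ requires width $3$: at width $2$ the error is $k^{-2}$ up to logarithmic factors. The proof factors a convex function through monotone changes of one coordinate at a time, and shows that a net with a single spare neuron can carry out such changes efficiently.
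\end{abstract}
\maketitle

\section{Introduction}
A neural net can make up for narrow layers by having many of them, but only down to a threshold. For uniform approximation of scalar functions of $d$ variables by $\Relu$ nets, the threshold is width $d+1$ \cite{Han,HaSe}. Convex functions were the first class shown to be approximable at this width. This article determines how much depth they require. The quantity we study is
\begin{equation}
E(d,w,k):=\sup_f\ \inf_{\mathcal N}\ \norm{f-f_{\mathcal N}}_{C^0},
\end{equation}
where $f$ ranges over convex $1$-Lipschitz functions on $[0,1]^d$ and $\mathcal N$ over $\Relu$ nets of width $w$ and depth $k$. The convex case of the main theorem of Hanin \cite[Theorem 1]{Han} gives
\begin{equation}\label{E:hanin}
E(d,d+1,k)=O(k^{-2/d}).
\end{equation}
His net computes a maximum of affine functions, one per layer, and the exponent $2/d$ is the best possible for such maxima. Two questions remain.
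\begin{enumerate}
\item[{\bf Q1.}] What is the order of $E(d,w,k)$ when $w$ is a large constant? \medskip
\item[{\bf Q2.}] Is that order already attained when $w=d+1$? \medskip
\end{enumerate}

Theorem \ref{T:main} answers both. The order is $k^{-4/d}$, and it is attained at width $d+1$ if and only if $d\ge2$. For $d\geq 2$, the depth needed for accuracy $\ep$ thus falls from $\ep^{-d/2}$ to $\ep^{-d/4}$ without adding a neuron to any layer. To our knowledge, the exponent $4/d$ was not known at any fixed width when $d\ge3$.

There are two difficulties. First, $k^{-4/d}$ is the rate for functions with bounded second derivatives, whereas a convex function may have creases. We deal with this by storing a Legendre transform, which is smoother, and recovering the function by a search that makes very few accurate queries. Second, a net of width $d+1$ has almost no room in which to run a search. Theorem \ref{T:monotone} shows that it has enough room, provided that the result overwrites one coordinate in a monotone way.

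\section{Statement of Results}
We write $\norm f_{C^0}=\sup_{[0,1]^d}|f|$ and $\Relu(t)=\max\{0,t\}$, applied to vectors coordinatewise. Logarithms are to base $2$. A $\Relu$ net $\mathcal N$ of width $w$ and depth $k$ computes a function
\[
f_{\mathcal N}=A_{k+1}\circ\Relu\circ A_k\circ\cdots\circ\Relu\circ A_1,
\]
where the $A_i$ are affine and $A_1,\dots,A_k$ take values in $\R^w$. Depths add under composition, and on a compact set a net can be padded to any larger width or depth. The nets in \cite{Han} end with one more $\Relu$. For the positive targets considered there, this affects none of our estimates.

\begin{theorem}\label{T:main}
Let $d\ge1$ and $k\ge2$.
\begin{description}
\item[1. (Upper bound)] If $f:[0,1]^d\to\R$ is convex and $L$-Lipschitz, there is a $\Relu$ net $\mathcal N$ of width $\max\{d+1,3\}$ and depth $k$ with
\begin{equation}\label{E:upper}
\norm{f-f_{\mathcal N}}_{C^0}\le C\,L\,k^{-4/d},
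\end{equation}
where $C$ depends only on $d$.
\item[2. (Lower bound)] For every $w\ge1$ there is $c=c(d,w)>0$ such that
\begin{equation}\label{E:lower}
E(d,w,k)\ge c\,k^{-4/d}.
\end{equation}
\item[3. (The exceptional case)] There is an absolute constant $c>0$ such that
\begin{equation}\label{E:two}
E(1,2,k)\ge c\,k^{-2}(\log k)^{-4}.
\end{equation}
\end{description}
\end{theorem}

Hanin and Sellke \cite{HaSe} showed that nets of width at most $d$ cannot approximate the convex function $\sum_i(x_i-\frac12)^2$. Together with this fact and \eqref{E:hanin}, Theorem \ref{T:main} identifies the exponent of $E(d,w,k)$ for every pair $(d,w)$. Only a logarithmic gap at $(d,w)=(1,2)$ remains. Unlike in \cite{Han}, we do not track the dependence of constants on $d$, the functions $f_{\mathcal N}$ need not be convex, and the nets have very large parameters.

Our second result converts Boolean computations into narrow nets. A \emph{circuit} is an acyclic network of gates, each of which computes an arbitrary Boolean function of some input bits and outputs of earlier gates. A gate with $r$ arguments has weight $2^{r/2}$. The \emph{weight} of a circuit is the total weight of its gates plus the number of its input and output bits. Numbers are written in binary. Thus arithmetic, comparison and selection on $b$-digit numbers have weight $b^{O(1)}$, and reading one entry of a table of $2^r$ bits has weight $O(2^{r/2})$.

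\begin{theorem}\label{T:monotone}
Fix integers $D,K,R\ge2$ and $0\le m<D$. Let $\rho_x$, $x\in[0,R]^m$, be increasing $K$-bi-Lipschitz homeomorphisms of $\R$ that equal the identity off $[0,R]$ and satisfy
\[
|\rho_x(t)-\rho_{x'}(t)|\le K|x-x'|_\infty .
\]
Suppose that a circuit of weight $W$, given an integer point $(x,t)\in[0,R]^{m+1}$, returns integers within $1$ of $\rho_x(t)$ and $\rho_x^{-1}(t)$. Then there is a $\Relu$ net of width $D+1$ and depth at most $C(W+\log^CR)$ that sends each $(x,t,u)\in[0,R]^m\times[0,R]\times[0,R]^{D-m-1}$ to a point $(\tilde x,\tilde t,\tilde u)$ with
\[
|\tilde t-\rho_x(t)|\le C,\qquad |(\tilde x,\tilde u)-(x,u)|_\infty\le 1/R .
\]
The constant $C$ depends only on $D$ and $K$.
\end{theorem}

\noindent Because the other coordinates survive, these nets can be composed with no increase in width. This is how Theorem \ref{T:monotone} enters the proof of \eqref{E:upper}.

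\section{Relation to Previous Work}
We list the closest results first, and then the sources of our methods.
\begin{enumerate}
\item The estimate \eqref{E:hanin} rests on the max-affine approximation of Bal\'azs-Gy\"orgy-Szepesv\'ari \cite{BGS}. Hanin-Sellke \cite{HaSe} extended approximation at width $d+1$ to all continuous functions. We borrow from \cite{Han} the device of carrying the input along while one spare neuron does the work.
\medskip
\item Yarotsky \cite{Yar} proved that the optimal rate for all Lipschitz functions is $k^{-2/d}$, using width $2d+10$. Liu-Chen \cite{LC} reduced the width to $d+11$ in the uniform norm, and to $d+1$ in $L^p$ for $p<\infty$. For rates on H\"older classes in terms of both width and depth, see Shen-Yang-Zhang \cite{SYZ} and Nagler \cite{Nag}. On convex Lipschitz functions these results give the exponent $2/d$.
\medskip
\item The best earlier bound we know for Q1 follows from Siegel \cite[Theorem 2]{Sie}. At width $25d+31$ he obtains the uniform rate $k^{-2s/d}$ on the Besov space $B^s_{q,\infty}$, for $q\ge1$ and $s>d/q$. Convex Lipschitz functions lie in $B^{1+1/q}_{q,\infty}$. This yields $k^{-4}$ for $d=1$ and $k^{-2/(d-1)+o(1)}$ for $d\ge2$. Theorem \ref{T:main} improves the exponent for $d\ge3$, removes the $o(1)$ for $d=2$, and reaches the least possible width for every $d$.
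\medskip
\item Bronshtein \cite{Bro} proved that convex Lipschitz functions have metric entropy of order $\ep^{-d/2}$. Our use of the Legendre transform is a functional form of the passage to a parallel body in his work and in Dudley's \cite{Dud}. Arya-da Fonseca-Mount \cite{AFM} built a data structure of optimal size and logarithmic query time for convex bodies. Lemma \ref{L:convex} is an analog for circuit weight. Lemma \ref{L:min} resembles the interval searches used in noisy convex optimization \cite{AFHKR}.
\medskip
\item Reading $N$ stored bits with $O(\sqrt N)$ layers is the bit extraction technique of Bartlett-Maiorov-Meir \cite{BMM} and Yarotsky \cite{Yar}. We carry it out with homeomorphisms of the plane. A horseshoe replaces the folding used by Telgarsky \cite{Tel}, and monotonicity controls the error between grid cells. Lemma \ref{L:onemap} uses Bennett's idea of erasing an input by computing the inverse function \cite{Ben}. The staggered intervals in Lemma \ref{L:param} come from the proof of Kolmogorov's superposition theorem, and changing one coordinate at a time is modeled on the Knothe-Rosenblatt rearrangement.
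\medskip
\item The bound \eqref{E:lower} follows by the standard VC dimension argument, as in \cite{Yar}. The proof of \eqref{E:two} starts from the description of width $2$ nets by planar projections used by Park-Yun-Lee-Shin \cite{PYLS}.
\end{enumerate}

\section{Proof of Theorem \ref{T:monotone}}
\noindent In this section $C$ denotes constants that depend only on $D$ and $K$. Call a map of $\R^D$ \emph{elementary} if it has the form
\[
p\mapsto A(p)+\Relu(\ell(p))\,v,
\]
with $A$ and $\ell$ affine and $v\in\R^D$. On a compact set, a composition of $k$ elementary maps is computed by a net of width $D+1$ and depth $k$. Indeed, $D$ neurons carry $p$, translated into the positive orthant, and the last neuron computes $\Relu(\ell(p))$.

We say that a map has \emph{cost} at most $k$ if it is a locally uniform limit of compositions of $k$ elementary maps. Cost is subadditive under composition, composing with affine maps is free, and a bound on cost passes to locally uniform limits. A map of the plane can be applied to any two coordinates of $\R^D$ at the same cost, so we work mostly in the plane.

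For $\phi:\R\to\R$, let $\cost(\phi)$ be the cost of $(t,u)\mapsto(\phi(t),u)$. An increasing piecewise affine homeomorphism with $r\ge1$ breakpoints has cost at most $r$, being a composition of $r$ such maps with one breakpoint each.

A \emph{tape} is an increasing homeomorphism $\phi$ of $\R$ that fixes every integer and is the identity off a bounded set. Its \emph{letters} are the homeomorphisms $\phi[i](s)=\phi(i+s)-i$ of $[0,1]$, for $i\in\Z$. Letters that we do not specify are the identity. A \emph{jump} is a map $T(i)=i+c\,\mathbf 1_{\{i\ge z\}}$ of $\Z$, with integer shift $c$ and threshold $z$. Our first lemma says that tapes can be edited for a small additive cost.

\begin{lemma}\label{L:edit}
Let $\phi$ be an increasing homeomorphism of $\R$. The maps in (a), (b) and (c) have cost at most $\cost(\phi)+C$, and the map in (d) has cost at most $\cost(\phi)+Cn$.
\begin{enumerate}
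\item[(a)] (Deleting $[a,b]$.) If $\phi$ fixes $a<b$: the map equal to $\phi(t)$ for $t\le a$, and to $\phi(t+b-a)-(b-a)$ for $t\ge a$.
\item[(b)] (Copying.) If $\phi$ is the identity off $[a,b]$: the map equal to $\phi$ on $[a,b]$, to the translated copy of $\phi$ on $[b,2b-a]$, and to the identity elsewhere.
\item[(c)] If $\phi$ is a tape and $T$ is a jump: the tape with letters $\phi[T(i)]$, $i\in\Z$.
\item[(d)] If $\phi$ is a tape and $B\ge2$, $n\ge1$ are integers: the tape with letters $\phi[Bi]$, $0\le i<2^n$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $h_\eta$ be the identity on $(-\infty,a]$, map $[a,b]$ affinely onto $[a,a+\eta]$, and have slope $1$ afterwards. The desired map is the limit of $h_\eta\circ\phi\circ h_\eta^{-1}$ as $\eta\to0$.

(b) We may assume $[a,b]=[0,1]$. The maps
\begin{align*}
Z_1(t,u)&=(t,u)+\Relu(t+u-2)\,(-1,1),\\
Z_2(t,u)&=(t,u)+\Relu(u-t-2)\,(-1,-1)
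\end{align*}
preserve the arguments of their $\Relu$s, so they are bijections with elementary inverses. Their composition $Z=Z_2\circ Z_1$ bends the half-strip $\{t\ge-1,\ |u|\le1\}$ into a horseshoe:
\[
Z(t,u)=\begin{cases}(t,u),& t\le 2-u,\\ (2-u,\ t+2u-2),&2-u\le t\le 6-3u,\\ (8-t-4u,\ 4-u),& t\ge 6-3u.\end{cases}
\]
In the middle range the first coordinate is at least $1$. Hence, on the half-strip, $Z^{-1}\circ(\phi\times\id)\circ Z$ preserves $u$. It acts on $t$ by $\phi$ on $[0,1]$, by $t\mapsto 8-4u-\phi(8-4u-t)$ on $[7-4u,8-4u]$, and trivially elsewhere.

Conjugate by $(t,u)\mapsto(\max\{t,\eta t\},\eta u)$, which moves any given compact set into the half-strip when $\eta$ is small, and let $\eta\to0$. We find that the map equal to $\phi$ on $[0,1]$, to its mirror image on $[7,8]$, and to the identity elsewhere has cost at most $\cost(\phi)+6$. Deleting $[1,7]$ leaves a tape with letters $\phi,\bar\phi$, where $\bar\phi(s)=1-\phi(1-s)$. Repeating the construction on $[0,2]$ gives the letters $\phi,\bar\phi,\phi,\bar\phi$. Delete the fourth and the second.

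(c) Choose an integer $A>|z|+|c|$ such that $\phi$ is the identity off $[-A,A]$. Copy $[-A,A]$ to $[A,3A]$, and delete $[z,z+c+2A]$.

(d) By (a) and a translation we may replace $\phi$ by the identity off $[0,2^nB]$. For $0\le i<2^n$ let $h_\eta$ map $[Bi,Bi+1]$ affinely onto $[i,i+1-\eta]$, and $[Bi+1,Bi+B]$ affinely onto $[i+1-\eta,i+1]$. Elsewhere put $h_\eta(t)=t/B$. The map $t\mapsto h_\eta(Bt)$ and its inverse are tapes with $2^n$ equal letters, each with two affine pieces. By (b) they have cost at most $Cn$. The desired tape is the limit of $h_\eta\circ\phi\circ h_\eta^{-1}$.
\end{proof}

These operations let a circuit choose the letters of a tape.

\begin{lemma}\label{L:compile}
Let $U$ be a tape, and let $a:\{0,\dots,2^n-1\}\to\Z_{\ge0}$ be computed by a circuit of weight $W$. The tape with letters $U[a(i)]$, $0\le i<2^n$, has cost at most $\cost(U)+CW$.
\end{lemma}
\begin{proof}
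It suffices to find $B\ge2$ and jumps $T_1,\dots,T_N$, with $N\le CW$, such that
\[
T_N\circ\cdots\circ T_1(Bi)=a(i),\qquad 0\le i<2^n.
\]
We then apply Lemma \ref{L:edit}(c) with $T_N,\dots,T_1$ in turn, followed by Lemma \ref{L:edit}(d).

We first rewrite the circuit as a list of integer variables $v_1,\dots,v_q$ with ranges $0\le v_p<R_p$. The first $n$ are the bits of $i$, most significant first, and have $R_p=2$. Each later one has the form
\[
v_p=\sum_{l<p}g_{lp}(v_l),\qquad g_{lp}:\Z_{\ge0}\to\Z_{\ge0}.
\]
For a gate $G$ with $r$ arguments, we list the numbers $\alpha,\beta<2^{\lceil r/2\rceil}$ spelled by the two halves of its arguments. We then list
\[
z_b=G(\alpha,b)+\mathbf 1_{\{\beta=b\}}\in\{0,1,2\}
\]
for each possible value $b$ of $\beta$, and then the output $\sum_b\mathbf 1_{\{z_b=2\}}$ of the gate. The last variable is $v_q=a(i)$, and we take $R_q\geq 2$. By the definition of weight, $\sum_{p<q}R_p\le CW$.

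Put $B_p=R_{p+1}\cdots R_q$ and $B=B_n$, and set $g_{lp}=0$ for $p\le n$. We keep all the variables as digits of one integer, the register, in which $v_p$ has place value $B_p$. The register starts at $Bi=\sum_{p\le n}v_pB_p$. Stage $p$, for $p=1,\dots,q-1$, subtracts $v_pB_p$ and adds $c(v_p)$, where
\[
c(v)=\sum_{l>p}g_{pl}(v)B_l\ge0 .
\]
Before stage $p$, the digits with index less than $p$ vanish, digit $p$ equals $v_p$, and each later digit $l$ lies in $[0,v_l]$. So the register lies in $[v_pB_p,(v_p+1)B_p)$.

To perform the stage, apply for $v=R_p-1,\dots,1$ the jump with threshold $vB_p$ and shift $c(v)-c(0)-vB_p$. Only the jump with $v=v_p$ can fire, since it leaves the register below $B_p$. One more jump, with threshold below all values that occur, adds $c(0)$. This uses $R_p$ jumps. After the last stage the register equals $v_q$.
\end{proof}

The \emph{shear by} $g:\R\to\R$ is the map $(t,u)\mapsto(t,u+g(t))$.

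\begin{lemma}\label{L:shear}
Let $M\ge2$. Suppose that $g$ is continuous, vanishes off $[0,M]$, and is affine between consecutive integers. Suppose that its values at the integers are integers of size at most $M$, computed by a circuit of weight $W$. Then the shear by $g$ has cost at most $C(W+\log^2M)$.
\end{lemma}
\begin{proof}
Expand $g(t)=\sum_ig(i)\max\{0,1-|t-i|\}$, and group the terms by the parity of $i$ and the sign of $g(i)$. Composing shears adds their functions. After affine changes of variables, we may therefore assume instead that
\[
g(i+s)=a(i)\Lambda(s),\qquad \Lambda(s)=1-|2s-1|,\qquad 0\le s\le1,
\]
where $0\le i,a(i)<2^n$, $n\le C\log M$, and $a$ has a circuit of weight $W+Cn$.

For small $\delta>0$ and $0\le l<n$, the map $\id+\delta2^l\Lambda$ is a homeomorphism of $[0,1]$. Consider the tape that has this letter at those positions $b\in[0,2^n)$ whose $l$-th bit is $1$. By Lemma \ref{L:compile} it has cost at most $Cn$. Composing these $n$ tapes gives a tape $U$ of cost at most $Cn^2$ with
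\[
U[b]=\id+\delta b\Lambda+O(\delta^2)\qquad\text{as }\delta\to0 .
\]
Lemma \ref{L:compile} now gives a tape $\phi=\id+\delta g+O(\delta^2)$ of cost at most $C(W+n^2)$. The map
\[
(t,u)\mapsto\big(\phi(t),\ u+(\phi(t)-t)/\delta\big)
\]
is a linear conjugate of $\phi\times\id$, and it tends to the shear by $g$.
\end{proof}

Next we pass from shears to monotone maps that may move points a long way.

\begin{lemma}\label{L:onemap}
Let $\theta$ be an increasing bi-Lipschitz homeomorphism of $\R$ such that the shears by $\theta$ and $\theta^{-1}$ have cost at most $S$. For every $M\ge2$ there is a map of cost at most $2S+C\log M$ that is within $1/M$ of $(t,u)\mapsto(\theta(t),u)$, in each coordinate, whenever $|u|\le M$.
\end{lemma}
\begin{proof}
Let $b\ge2$ bound the Lipschitz constants of $\theta^{\pm1}$. Let $e$ be the piecewise affine interpolant of $i\mapsto b^i$, so that $e(s+1)=b\,e(s)$. Put $e_n(s)=(e(2^ns)-1)/(e(2^n)-1)$ on $[0,1]$, and extend $e_n$ by the identity. The map $e_{n+1}$ is obtained by placing copies of $e_n$ on the two halves of $[0,1]$ and composing with a map that has three breakpoints. By Lemma \ref{L:edit}(b), $e_n$ and $e_n^{-1}$ have cost at most $C(n+1)$.

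Take the least $n$ with $2^{n-1}\ge M^2+1$. Rescaling $e_n$ gives an increasing homeomorphism $H$, with $\cost(H^{\pm1})\le C\log M$, that is a small positive multiple of $e(2^{n-1}+Mu)$ for $|u|\le M+1/M$. We may thus arrange that
\[
0<H(u)\le1/M,\qquad H(u\pm1/M)=b^{\pm1}H(u)\qquad\text{for }|u|\le M .
\]
Set $y=\theta(t)+H(u)$ and $v=\theta^{-1}(y)-t$, and consider the composition
\[
(t,u)\mapsto(t,H(u))\mapsto(t,y)\mapsto(v,y)\mapsto(y,H^{-1}(v)).
\]
It has the stated cost, and $|y-\theta(t)|\le1/M$. Since $H(u)/b\le v\le bH(u)$, we also have $|H^{-1}(v)-u|\le1/M$.
\end{proof}

It remains to handle the parameter $x$. A \emph{move} is a map of $(x,t)$ that fixes $x$, changes $t$ by at most $R^C$, and has one of two forms:
\begin{itemize}
\item $t\mapsto t+g(x_i)$, where $g$ is $R^C$-Lipschitz and the shear by $g$ has cost at most $C\log^CR$;
\item $t\mapsto\theta(t)$, where $\theta$ is increasing and $C$-bi-Lipschitz, and the shears by $\theta^{\pm1}$ have cost at most $C(W+\log^CR)$.
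\end{itemize}

\begin{lemma}\label{L:param}
Let $\rho_x$, $x\in[0,R]^m$, be as in Theorem \ref{T:monotone}, but with the interval $[0,R]$ for $t$ replaced by $[0,T]$, where $T$ is an integer and $R\le T\le R^C$. There is a composition of at most $C$ moves whose $t$-component is within $C$ of $\rho_x(t)$ on $[0,R]^m\times[0,T]$.
\end{lemma}
\begin{proof}
We use induction on $m$, allowing the constants to grow with $m$.

Let $m=0$ and $p=3K$. For $i\in\Z$, define $\theta(pi)$ to be the circuit's value for $\rho(pi)$ if $0<pi<T$, and to be $pi$ otherwise. Interpolate affinely. The increments $\theta(pi+p)-\theta(pi)$ are integers in $[1,pK+2]$. So $\theta$ is increasing and $C$-bi-Lipschitz, and $|\theta^{\pm1}-\rho^{\pm1}|\le C$. Both $\theta$ and $\theta^{-1}$ are affine between consecutive integers, and their values at integers are multiples of $1/Q$, where $Q=(pK+2)!$. These values can be computed exactly with $C$ calls to the circuit. For $\theta^{-1}$, the value returned for $\rho^{-1}$ locates the relevant affine piece among $C$ candidates. Lemma \ref{L:shear}, applied to $Q(\theta^{\pm1}-\id)$, shows that $\theta$ is a move.

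Now let $m\ge1$ and write $x=(y,x')$ with $y\in[0,R]$. Put $\pi_{y,x'}(t)=T+\rho_{(y,x')}(t-T)$, so that
\begin{equation}\label{E:pi}
\pi_{y,x'}(t)=t,\qquad \pi_{y,x'}(t+T)=T+\rho_x(t)\qquad\text{for }0\le t\le T.
\end{equation}
Place the maps with integer $y$ side by side, by setting
\[
\Theta_{x'}(2Tj+t)=2Tj+\pi_{j,x'}(t),\qquad j=0,\dots,R,\quad 0\le t\le2T,
\]
and extend by the identity. The induction hypothesis applies to both families $\Theta_{x'}^{\pm1}$, with interval $[0,2T(R+1)]$, constant $K^2$, and weight $W+C\log^CR$.

For $e\in\{0,1\}$ define functions $J_e$ and $\lambda_e$ of $y$ as follows. For integers $j\equiv e\pmod 2$, put $J_e=j$ on $[j-\frac23,j+\frac23]$ and $\lambda_e=T$ on $[j-\frac13,j+\frac13]$. For the other integers $j$, put $\lambda_e=0$ on $[j-\frac13,j+\frac13]$. Interpolate affinely. Then $\lambda_0+\lambda_1=T$, and $0\le J_e\le R$ on $[0,R]$. These functions take integer values at multiples of $\frac13$. After we cut them off outside $[0,R]$, Lemma \ref{L:shear} shows that adding $\pm2TJ_e(y)$ or $\lambda_e(y)$ to $t$ is a move. Fix $x$, write $\pi=\pi_{y,x'}$, and set
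\[
F_e(t)=\Theta_{x'}\Big(\Theta_{x'}^{-1}\big(t+2TJ_e(y)\big)+\lambda_e(y)\Big)-2TJ_e(y).
\]
We claim that
\begin{equation}\label{E:flow}
\big|F_e(\pi(s))-\pi(s+\lambda_e(y))\big|\le C\qquad\text{if }0\le s\le 2T-\lambda_e(y).
\end{equation}
If $\lambda_e(y)=0$, then $F_e$ is the identity. Otherwise $j=J_e(y)$ is an integer with $|j-y|\le1$, and $F_e(\pi_{j,x'}(s))=\pi_{j,x'}(s+\lambda_e(y))$. The claim follows because $|\pi_{j,x'}-\pi|\le K$ and $F_e$ is $K^2$-Lipschitz.

By \eqref{E:pi} and \eqref{E:flow}, $F_1(F_0(t))-T$ is within $C$ of $\rho_x(t)$ for $0\le t\le T$. This expression evaluates $\Theta_{x'}^{\pm1}$ four times, always within distance $C$ of $[0,2T(R+1)]$. Replace each occurrence by the moves given by the induction hypothesis. All the maps involved are $C$-Lipschitz in $t$, so the result changes by at most $C$.
\end{proof}

To prove Theorem \ref{T:monotone}, apply Lemma \ref{L:param} with $T=R$, and regard the moves as maps of $\R^D$. Replace each move $t\mapsto\theta(t)$ by the map from Lemma \ref{L:onemap}, acting on $t$ and any one other coordinate. Such a coordinate exists because $D\ge2$. There are at most $C$ moves, each of which is $R^C$-Lipschitz on $\R^D$ and displaces points by at most $R^C$. Hence, if $M$ is a sufficiently large fixed power of $R$, the replacements change the composition by at most $1/(2R)$ on $[0,R]^D$. The resulting map has cost at most $C(W+\log^CR)$. By the definition of cost, it is within $1/(2R)$ of a net of that depth and of width $D+1$ on $[0,R]^D$. \qed

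\section{Proof of Theorem \ref{T:main}}
\noindent We first prove \eqref{E:upper}. Constants now depend only on $d$. For integers $j,n\ge0$ put
\[
W_j(n)=2^{(d-1)n/4}+2^{dn/4-j/2}.
\]
Call a function $F$ on a box \emph{$j$-cheap} if, for all $n,b\ge1$, there is a circuit of weight at most
\[
C\,W_j(n)+C(n+b+j)^C
\]
that evaluates $F$ to within $2^{-n}$ at the points of the box lying in the grid of mesh $2^{-b}$. Every assertion of cheapness below holds with $C=C(d)$. Note that
\[
W_j(n+1)\le CW_j(n),\qquad \sum_{i\le n}W_j(i)\le CW_j(n)+n .
\]
Consequently, a procedure that makes $C$ calls to $j$-cheap functions at each accuracy $2^{-i}$, $i\le n+C$, and polynomially many other bit operations, again defines a $j$-cheap function.

\begin{lemma}\label{L:min}
Let $F(y,s)$ be $j$-cheap, bounded by $C$, and continuous and convex in $s\in I$. Here $I$ is a compact interval whose endpoints have at most $C(j+1)$ binary digits. Then $\min_{s\in I}F(y,s)$ is $j$-cheap.
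\end{lemma}
\begin{proof}
We may assume $|F|\le\frac12$. Fix $y$, let $\mu$ be the minimum, and consider the intervals $S(\delta)=\{s\in I:F(y,s)\le\mu+\delta\}$. By convexity, $|S(\lambda\delta)|\le\lambda|S(\delta)|$ for $\lambda\ge1$. Starting from $I_0=I$, we construct intervals $I_i\subseteq I$ with
\[
S(2^{-i})\subseteq I_i,\qquad |I_i|\le8\,|S(2^{-i})| .
\]
Given $I_i$, put $\delta=2^{-i-1}$. Evaluate $F$ to within $\delta$ at the $17$ points that divide $I_i$ into $16$ equal parts. Their spacing $h$ is at most $|S(2\delta)|/2\le|S(\delta)|$, so one of them lies in $S(\delta)$. The least computed value $v$ therefore satisfies $\mu-\delta\le v\le\mu+2\delta$.

Mark the points whose computed value is at most $v+3\delta$. All of the $17$ points that lie in $S(\delta)$ are marked, and all marked points lie in $S(6\delta)$. Let $I_{i+1}$ be the convex hull of the marked points, enlarged by $h$ on both sides and intersected with $I_i$. It contains $S(\delta)$, and its length is at most $|S(6\delta)|+2h\le8|S(\delta)|$.

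The endpoints gain four binary digits per step. After $n+2$ steps, $v$ approximates $\mu$ well enough, and we have made $17$ calls at each accuracy.
\end{proof}

\begin{lemma}\label{L:convex}
Let $g:[0,1]^d\to[-C,C]$ be convex, $1$-Lipschitz in each of $x_1,\dots,x_{d-1}$, and $4^{-j}$-Lipschitz in $x_d$. Then $g$ is $j$-cheap.
\end{lemma}
\begin{proof}
View $g$ as a function of $y=(x_1,\dots,x_{d-1},2^{-j}x_d)$ in $P=[0,1]^{d-1}\times[0,2^{-j}]$. It is $2^{-j}$-Lipschitz in $y_d$. Put
\[
F(y)=g(y)+\tfrac12|y|^2,\qquad G(z)=\max_{y\in P}\,\big(z\cdot y-F(y)\big).
\]
Since $F$ is $1$-strongly convex, the convex function $G$ has a $1$-Lipschitz gradient on $\R^d$. At every point of $P$, the function $F$ has a subgradient in $P'=[-2,2]^{d-1}\times[-2^{1-j},2^{1-j}]$. Hence
\[
-F(y)=\min_{z\in P'}\,\big(G(z)-z\cdot y\big).
\]
Partial minimization preserves convexity. By $d$ applications of Lemma \ref{L:min}, it is enough to show that $G$ is $j$-cheap on $P'$.

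For $i\ge0$, round $G$ to a multiple of $4^{-i}$ at the points of $2^{-i}\Z^d$, and let $G_i$ be the multilinear interpolant. Then $|G_i-G|\le C4^{-i}$. Put $G_{-1}=0$. Let $v$ be a vertex of a dyadic cube of side $2^{-i}$ that meets $P'$. The difference $G_i(v)-G_{i-1}(v)$ is a multiple of $2^{-d}4^{-i}$ of size at most $C4^{-i}$, so it is described by $C$ bits. The vertex is described by $(d-1)i+\max\{0,i-j\}+C$ bits. Looking up the difference therefore has weight at most $CW_j(2i)$.

Given $z\in P'$, we compute successively the values of $G_i$ at the vertices of nested dyadic cubes containing $z$, for $i\le n/2+C$, and then interpolate. This takes $2^d$ lookups for each $i$, so the total weight is as required.
\end{proof}

We now produce the monotone maps to which Theorem \ref{T:monotone} will be applied. Let $0\le m<d$. Let $g(x,t)$ be convex on $[0,1]^m\times[0,1]$, bounded by $C$, and $1$-Lipschitz in each variable. For $t\in\R$ and $j\ge0$ define
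\[
g_j^\pm(x,t)=\min_{0\le s\le1}\Big(g(x,s)+4^{-j}\Relu\big(\pm(t-s)\big)\Big),\qquad \sigma_j=g_j^+-g_j^-,
\]
and
\[
\tau_j(x,t)=4^{-j}t+(\sigma_0-\sigma_j)(x,t),\qquad \rho_j(x,t)=\tfrac14t+(\sigma_j-\sigma_{j+1})(x,4^jt).
\]
We want to replace $t$ by $\sigma_0(x,t)$, which is monotone in $t$ but need not be bi-Lipschitz. The next lemma factors it into the bi-Lipschitz maps $\rho_j$, which become cheaper as $j$ grows.

\begin{lemma}\label{L:factor}
\begin{enumerate}
\item[(a)] For $t\in[0,1]$ we have $|\sigma_0(x,t)|=g(x,t)-\min_sg(x,s)$, as well as $|\tau_j|\le3$ and $|\tau_j-\sigma_0|\le2\cdot4^{-j}$.
\item[(b)] The function $\rho_j$ has slope in $[\frac14,1]$ in $t$, is $4$-Lipschitz in each $x_i$, and satisfies $|\rho_j(x,0)|\le2$. It is $j$-cheap on $[0,1]^m\times[-4,4]$.
\item[(c)] We have $\tau_0(x,t)=t$ and $\tau_{j+1}(x,t)=\rho_j(x,\tau_j(x,t))$.
\end{enumerate}
\end{lemma}
\begin{proof}
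Fix $x$, and let $t_*$ minimize $g(x,\cdot)$. Let $p(t)=|\partial_tg(x,t)|$ for almost every $t\in[0,1]$, and put $p=1$ off $[0,1]$. Then $p\le1$, and $p$ is nonincreasing to the left of $t_*$ and nondecreasing to the right.

For $t\ge t_*$ we have $g_j^-(x,t)=g(x,t_*)$. In the definition of $g_j^+$ we may then restrict to $t_*\le s\le\min\{t,1\}$, where the objective equals $g(x,t_*)+\int_{t_*}^sp+4^{-j}(t-s)$. This decreases in $s$ while $p<4^{-j}$ and is nondecreasing afterwards. Together with the symmetric argument for $t\le t_*$, this gives
\begin{equation}\label{E:sigma}
\sigma_j(x,t)=\int_{t_*}^t\min\{p(s),4^{-j}\}\,ds,\qquad t\in\R .
\end{equation}
Part (a) follows, as do the bounds on the slope of $\rho_j$ and on $\rho_j(x,0)$.

The functions $g_j^\pm$ and $g_{j+1}^\pm$ are convex, $1$-Lipschitz in each $x_i$, and $4^{-j}$-Lipschitz in $t$. This gives the Lipschitz bound in (b). By Lemma \ref{L:convex}, with dummy variables added if $m+1<d$, they are $j$-cheap on $[0,1]^{m+1}$. On either side of $[0,1]$, the functions $\sigma_j$ and $\sigma_{j+1}$ are affine in $t$, with slopes $4^{-j}$ and $4^{-j-1}$. Hence $\rho_j$ is $j$-cheap.

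For (c), choose a closed interval $I\ni t_*$ such that, almost everywhere, $p\le4^{-j}$ on $I$ and $p\ge4^{-j}$ off $I$. On $I$ we have $\sigma_j=\sigma_0$ and $\tau_j=4^{-j}t$, and the identity follows by substitution. Since $\tau_j$ is strictly increasing, $t\notin I$ implies $4^j\tau_j(x,t)\notin I$. By \eqref{E:sigma}, $\rho_j$ then has slope $1$ at $\tau_j(x,t)$. So both sides of the identity have derivative $p$ off $I$, and they agree everywhere.
\end{proof}

To apply Theorem \ref{T:monotone}, we modify $\rho_j$ outside $|t|\le 4$. Let $\hat\rho_j(x,\cdot)$ equal $\rho_j(x,\cdot)$ on $[-4,4]$, equal the identity off $(-16,16)$, and be affine on the two remaining intervals. It is $j$-cheap and has slopes in $[\frac14,2]$.

Its inverse in $t$ is also $j$-cheap. Indeed, the solution of $\hat\rho_j(x,s)=y$ is the fixed point of
\[
s\mapsto s-\tfrac12\big(\hat\rho_j(x,s)-y\big),
\]
which contracts by the factor $\frac78<2^{-1/8}$. Start from $s=0$, and evaluate $\hat\rho_j$ to within $2^{-\lceil i/8\rceil}$ in the $i$-th iteration. The error after $i$ iterations is at most $C2^{-i/8}$, and there are eight calls at each accuracy.

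Let $D=\max\{d,2\}$ and $\mathcal B_m=[0,1]^m\times[-4,4]^{D-m}$. Given $r\ge1$, put $R=2^{r+5}$. Rescale $[0,1]^m\times[-16,16]^{D-m}$ to $[0,R]^D$, and apply Theorem \ref{T:monotone} to $\hat\rho_j$. Follow the resulting net by the nearest-point projection onto $\mathcal B_m$, which is a composition of $2D$ elementary maps. We obtain a net of width $D+1$ and depth at most
\begin{equation}\label{E:step}
CW_j(r)+C(r+j)^C
\end{equation}
that maps $\mathcal B_m$ to itself. Before the projection, it replaces coordinate $m+1$ by $\rho_j$ with error at most $C2^{-r}$, and it changes the other coordinates by at most $4^{-r}$.

Now let $f$ be convex and Lipschitz. We may assume $L=1$ and $\min f=0$. Let $\mu_i(x_1,\dots,x_i)$ be the minimum of $f$ over the remaining variables, so that $\mu_d=f$ and $\mu_0=0$. Each $\mu_i$ is convex and $1$-Lipschitz. Let $\sigma_0^{(i)},\tau_j^{(i)},\rho_j^{(i)}$ be the functions above for $g=\mu_i$ and $t=x_i$. By Lemma \ref{L:factor}(a),
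\begin{equation}\label{E:normal}
f=\sum_{i=1}^d(\mu_i-\mu_{i-1})=\sum_{i=1}^d\big|\sigma_0^{(i)}\big| .
\end{equation}

Fix $n\ge1$ and put $r_j=n+\lfloor j/d\rfloor$. Start from $x$, or from $(x,0)$ if $d=1$. For $i=d,d-1,\dots,1$ in turn, apply the nets for $\rho_0^{(i)},\dots,\rho_{n-1}^{(i)}$, using $r=r_j$ for $\rho_j^{(i)}$. If these nets were exact, Lemma \ref{L:factor}(c) shows that coordinate $i$ would become $\tau_n^{(i)}(x_1,\dots,x_i)$.

The exact trajectory stays in the boxes $\mathcal B_{i-1}$, so the projections do not increase the error in any coordinate. The steps that do not update a given coordinate change it by at most $dn4^{-n}$ in total. Since $\rho_j^{(i)}$ is $1$-Lipschitz in $t$ and $C$-Lipschitz in $x$, the corresponding step adds at most $C2^{-r_j}+Cn4^{-n}$ to the error in coordinate $i$. As $\sum_j2^{-r_j}\le2d\,2^{-n}$, the final value of coordinate $i$ is within $C2^{-n}$ of $\sigma_0^{(i)}$. Taking absolute values requires $d$ more layers. By \eqref{E:normal}, their sum is within $C2^{-n}$ of $f$.

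By \eqref{E:step}, the total depth is at most
\[
C\sum_{j<n}W_j(r_j)+Cn^C\le Cn\,2^{(d-1/d)n/4}+C\,2^{dn/4}\sum_{j\ge0}2^{-j/4}+Cn^C\le C\,2^{dn/4}.
\]
Choosing the largest $n$ for which the right side is at most $k$ proves \eqref{E:upper}. If there is no such $n$, then $k\le C$ and the zero function suffices.
\medskip

We turn to \eqref{E:lower}. Let $1/h$ be an integer, and let $v$ range over the centers of the $h^{-d}$ cubes of side $h$ that tile $[0,1]^d$. Fix a smooth function $\psi$ supported in $(-\frac12,\frac12)^d$ with $\psi(0)=1$. For signs $a=(a_v)$ put
\[
f_a(x)=f_0(x)+\delta\sum_va_v\,\psi\Big(\frac{x-v}h\Big),\qquad f_0(x)=\frac{|x|^2+x_1}{4d},\qquad \delta=\kappa h^2 .
\]
If $\kappa=\kappa(d)<\frac18$ is small enough, each $f_a$ is convex, $1$-Lipschitz, and strictly increasing in $x_1$. Also $f_a(v)=f_0(v)+a_v\delta$. So if $E(d,w,k)<\delta$, the sets $\{(x,y):f_{\mathcal N}(x)>y\}$ shatter the points $(v,f_0(v))$.

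Goldberg and Jerrum \cite{GJ} proved that a family of sets with $p$ real parameters has VC dimension $O(pq)$ if membership can be decided by $q$ arithmetic operations and comparisons. Here $p,q\le C(d,w)k$, so $h^{-d}\le C(d,w)k^2$. Taking the least integer $1/h$ that violates this inequality proves \eqref{E:lower}.
\medskip

Finally, we prove \eqref{E:two}. We may assume that $k$ is large. Let $d=1$ and $1/h\le k^2$, and suppose that every $f_a$ is approximated with error less than $\delta/2$ by a net $\mathcal N_a$ of width $2$ and depth $k$. Any number $y_v$ with $|y_v-f_0(v)|<\delta/2$ lies strictly between $f_{\mathcal N_a}(0)$ and $f_{\mathcal N_a}(1)$. Moreover, since $f_a$ is increasing,
\begin{equation}\label{E:decode}
q\in[0,1],\quad f_{\mathcal N_a}(q)=y_v\qquad\Longrightarrow\qquad a_v=\operatorname{sign}(v-q).
\end{equation}
Thus any right inverse of $f_{\mathcal N_a}$ determines $a$. We will construct right inverses with few affine pieces, and count them.

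After a small perturbation, $A_1$ is injective and $A_2,\dots,A_k$ are invertible. Apply $\Relu$ to one coordinate at a time and conjugate by the affine maps. With $m=2k$, this gives
\[
(f_{\mathcal N}(x),0)=P_{m+1}\circ P_m\circ\cdots\circ P_1(x,0).
\]
Here $P_{m+1}$ is an affine map into the horizontal axis $L_0$. For $j\le m$, the map $P_j(p)=p-\Relu(\ell_j(p))u_j$ fixes a half-plane and projects its complement, along the vector $u_j$, onto the line $L_j=\{\ell_j=0\}$. This representation has $5m+3$ real parameters. Perturbing them, we may assume that no two of $L_0,\dots,L_m$ are parallel.

Let $\alpha_j,\beta_j$ be the images of $(0,0),(1,0)$ under the first $j$ maps. They are distinct, since $f_{\mathcal N}(0)\ne f_{\mathcal N}(1)$. Let $V$ consist of all these points and the intersection points of the lines, and let $V'=V\cup\bigcup_jP_j(V)$. Then $|V'|\le Cm^3$. An \emph{edge} is a segment between consecutive points of $V$ on one of the lines. Each $P_j$ is affine on every edge and maps the union of the lines to itself.

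Put $\gamma_0=[0,1]\times\{0\}$. Given a path of edges $\gamma_{j-1}$ from $\alpha_{j-1}$ to $\beta_{j-1}$, its image under $P_j$ contains a simple path $\gamma_j$ from $\alpha_j$ to $\beta_j$. Being simple and having its endpoints in $V$, this is again a path of edges. Each component of $\gamma_j\setminus V'$ is an open segment. It is covered by the segments $P_j(e)$, for $e$ an edge of $\gamma_{j-1}$, and it contains none of their endpoints. So it lies in a single $P_j(e)$, and on it we define $Q_j=(P_j|_e)^{-1}$. This gives a right inverse $Q_j:\gamma_j\setminus V'\to\gamma_{j-1}$ of $P_j$.

Right inverses are injective. Hence, in a composition $Q_i\circ\cdots\circ Q_j$, each point omitted from the domain of a factor removes at most one point from $\gamma_j$. The composition is therefore defined on at most $Cm^4$ open segments, which cover all but finitely many points of $\gamma_j$. On each segment it is a composition of affine branches of its factors. In particular $Q=Q_1\circ\cdots\circ Q_{m+1}$ is a right inverse of $f_{\mathcal N}$, defined at all but finitely many points between $f_{\mathcal N}(0)$ and $f_{\mathcal N}(1)$. We choose the numbers $y_v$ to avoid these exceptional points for all the nets $\mathcal N_a$.

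Call a \emph{round} the recording of the signs of at most $m^C$ rational functions of the parameters, of degree at most $m^C$, chosen according to the outcomes of earlier rounds. By Warren's theorem \cite{War}, in the form given in \cite{GJ}, $s\ge p$ polynomials of degree at most $r$ in $p$ variables have at most $(8ers/p)^p$ sign patterns in $\{-,0,+\}^s$. So a round has at most $m^{Cm}$ outcomes. We claim that $C\log m$ rounds determine $a$.

First record the signs of $\ell_j(\alpha_{j-1})$ and $\ell_j(\beta_{j-1})$, for which there are at most $9^m$ possibilities. The points of $V$ are then known rational functions of degree $O(m)$. One round, recording the signs of the $\ell_j$ on $V$, does the same for $V'$. Another records all coincidences and collinearities in $V'$, and the order of collinear points. If the choices above are made by a fixed rule from these data, they determine the paths $\gamma_j$, and the segments and branches of each $Q_j$.

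Next, suppose that we know the segments and branches of two adjacent compositions $Q_i\circ\cdots\circ Q_l$ and $Q_{l+1}\circ\cdots\circ Q_j$. Those of $Q_i\circ\cdots\circ Q_j$ are determined by comparing the endpoints of the domain segments of the first with the endpoints of the image segments of the second. Each endpoint arises from a point of $V'$ by applying at most $m+1$ branches or inverse branches. Its degree is therefore at most $m^C$, with $C$ independent of $i,l,j$. So one round merges all pairs of adjacent blocks at once, and $\lceil\log(m+1)\rceil$ rounds determine the segments and branches of $Q$. Two more rounds locate each $y_v$ in a segment and compare $Q(y_v)$ with $v$. By \eqref{E:decode}, this proves the claim.

It follows that $2^{1/h}\le9^m\,m^{Cm\log m}$, that is, $1/h\le Ck\log^2k$. For the least integer $1/h$ that violates this inequality, we conclude that $E(1,2,k)\ge\kappa h^2/2$. This proves \eqref{E:two}. \qed

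\begin{thebibliography}{99}
\bibitem{AFHKR} A. Agarwal, D. Foster, D. Hsu, S. Kakade, A. Rakhlin, \emph{Stochastic convex optimization with bandit feedback}, SIAM J. Optim. 23 (2013).
\bibitem{AFM} S. Arya, G. da Fonseca, D. Mount, \emph{Optimal approximate polytope membership}, SODA 2017; arXiv:1612.01696.
\bibitem{BGS} G. Bal\'azs, A. Gy\"orgy, C. Szepesv\'ari, \emph{Near-optimal max-affine estimators for convex regression}, AISTATS 2015.
\bibitem{BMM} P. Bartlett, V. Maiorov, R. Meir, \emph{Almost linear VC-dimension bounds for piecewise polynomial networks}, Neural Comput. 10 (1998).
\bibitem{Ben} C. Bennett, \emph{Logical reversibility of computation}, IBM J. Res. Develop. 17 (1973).
\bibitem{Bro} E. Bronshtein, \emph{$\ep$-entropy of convex sets and functions}, Siberian Math. J. 17 (1976).
\bibitem{Dud} R. Dudley, \emph{Metric entropy of some classes of sets with differentiable boundaries}, J. Approx. Theory 10 (1974).
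\bibitem{GJ} P. Goldberg, M. Jerrum, \emph{Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers}, Machine Learning 18 (1995).
\bibitem{Han} B. Hanin, \emph{Universal function approximation by deep neural nets with bounded width and ReLU activations}, arXiv:1708.02691.
\bibitem{HaSe} B. Hanin, M. Sellke, \emph{Approximating continuous functions by ReLU nets of minimal width}, arXiv:1710.11278.
\bibitem{LC} C. Liu, M. Chen, \emph{ReLU network with width $d+\mathcal O(1)$ can achieve optimal approximation rate}, ICML 2024, PMLR 235, 30755--30788.
\bibitem{Nag} T. Nagler, \emph{Optimal approximation of smooth functions by ReLU neural networks}, arXiv:2610.22693.
\bibitem{PYLS} S. Park, C. Yun, J. Lee, J. Shin, \emph{Minimum width for universal approximation}, ICLR 2021; arXiv:2006.08859.
\bibitem{SYZ} Z. Shen, H. Yang, S. Zhang, \emph{Optimal approximation rate of ReLU networks in terms of width and depth}, arXiv:2103.00502.
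\bibitem{Sie} J. Siegel, \emph{Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces}, J. Mach. Learn. Res. 24 (2023); arXiv:2211.14400.
\bibitem{Tel} M. Telgarsky, \emph{Representation benefits of deep feedforward networks}, arXiv:1509.08101.
\bibitem{War} H. Warren, \emph{Lower bounds for approximation by nonlinear manifolds}, Trans. Amer. Math. Soc. 133 (1968).
\bibitem{Yar} D. Yarotsky, \emph{Optimal approximation of continuous functions by very deep ReLU networks}, COLT 2018; arXiv:1802.03620.
\end{thebibliography}
\end{document}
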